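\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\FF{\mathbb{F}}
\def\EE{\mathbb{E}}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\In}{in}
\DeclareMathOperator{\Out}{out}
\DeclareMathOperator{\vol}{vol}
\newcommand{\nodes}{\mathcal{V}}
\newcommand{\event}{\mathsf{E}}

\title{On the Field Size of Fully Random Network Codes for Multicast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A random linear code on a feasible acyclic multicast network with
  $d$ sinks and $\eta$ randomly coded links is likely to succeed once
  the field size $q$ is of order $d\eta$. Tauste Campo and Grant
  (2007) stated that the factor $d$ can be removed. This paper shows
  that it cannot, and finds how much can be saved when every link is
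  random and sinks do not relay. For $q\geq 2d$ the success
  probability is then at least $(1-1/q)^{O(d\eta/\log d)}$.
  Arbitrarily large networks of high rate attain this exponent up to a
  constant factor. In terms of $\eta$ alone, a field of size
  $O(\eta^{5/3})$ always suffices in this model, and one of size
  $\Omega(\eta^{8/7})$ is sometimes necessary.
\end{abstract}

\section{Introduction}
Coding at the intermediate nodes of a network achieves the max-flow
bound for multicast \cite{AhlCai00}, and linear codes are enough for
this purpose \cite{LiYeu03,KoeMed03}. The coefficients need not be
designed. If they are drawn at random from $\FF_q$, all sinks decode
with a probability $p$ that tends to one as $q$ grows.

Suppose that there are $d<q$ sinks, that $\eta$ links have random
coefficients, and that a solution exists. Ho et al.\ \cite{HoMed06}
proved
\begin{equation}\label{eq:ho}
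  p\geq\left(1-\frac{d}{q}\right)^{\eta}.
\end{equation}
Balli, Yan and Zhang \cite{BalYan09} counted nodes instead. If $V$
nodes transmit and all coefficients are random, then
\begin{equation}\label{eq:byz}
  p\geq\left(1-\frac{d}{q-1}\right)^{V}.
\end{equation}
There are refinements that use a flow to each sink
\cite{HoMed06,GuaFu13} or the monomials of the transfer determinants
\cite{GeiMat08}. Guang and Fu \cite{GuaFu13} report that
(\ref{eq:byz}) is asymptotically tight for large $q$ when only $d$ and
$V$ are prescribed. It is also known that random codes can need much
larger fields than designed ones \cite{CheFra06}. To our knowledge,
the best field size guarantee for random codes in terms of $d$ and
$\eta$ has remained of order $d\eta$. This can be quadratic in the
size of the network.

Tauste Campo and Grant \cite{TauGra07} pointed out that such bounds
ignore the dependence between sinks. They stated that every network
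solvable over $\FF_q$ satisfies
\begin{equation}\label{eq:claim}
  p\geq\left(1-\frac{1}{q}\right)^{\eta},
\end{equation}
which would divide the required field size by $d$.

The bound (\ref{eq:claim}) is false. Let a source with two messages
have one link to each of four relays, and attach a sink to each pair
of relays. All $\eta=16$ links are random. The code succeeds exactly
when the twelve relay coefficients are non-zero and the four source
vectors are pairwise independent. The network is therefore solvable
for $q\geq3$, but
\begin{equation*}
  p=\left(1-\frac1q\right)^{16}\left(1-\frac1{q^2}\right)
  \left(1-\frac2q\right).
\end{equation*}
The argument in \cite{TauGra07} treats the determinant of a Schur
complement as a polynomial, whereas in general it is a ratio of
polynomials.

If links with fixed coefficients are allowed and not counted, nothing
at all can be saved. Let the $i$-th random link carry a multiple
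$f_ix_i$ of the $i$-th message. Let fixed links deliver
$f_ix_i-c_\beta x_i$, $1\leq i\leq\eta$, to sink $\beta$, where
$c_1,\dots,c_d$ are distinct. Then (\ref{eq:ho}) holds with equality.

We therefore consider \emph{fully random} codes, in which every link
has independent uniform coefficients and is counted in $\eta$. As in
\cite{TauGra07}, networks are acyclic and sinks have no outgoing
links. Here the dependence between sinks does give a saving. Below,
$o(1)$ denotes a quantity that depends only on $d$ and tends to zero
as $d\to\infty$.

\begin{theorem}\label{thm:bound}
  Consider a fully random code on a feasible network with $\eta$ links
  and $d\geq2$ sinks. If $q\geq2d$, then
  \begin{equation}\label{eq:newbound}
    p\geq\left(1-\frac1q\right)^{A\,d\eta/\log_2d},\quad
    A=\frac{c+o(1)}{(1-d/q)^2},
  \end{equation}
  where $c=2\log_2(1+\sqrt2)<2.55$.
\end{theorem}

\begin{theorem}\label{thm:example}
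  For every $d\geq2$ there are feasible single source networks with
  $d$ sinks and arbitrarily large $\eta$ on which, for all $q\geq2d$,
  the fully random code has
  \begin{equation*}
    p\leq\left(1-\frac1q\right)^{A'd\eta/\log_2d},\quad
    A'=(2-o(1))\left(1-\frac dq\right).
  \end{equation*}
\end{theorem}

Fix a target probability $0<p_0<1$. Since $\eta\geq d$, Theorem
\ref{thm:bound} shows that for large $d$ the target is met whenever
\begin{equation*}
  q\geq\frac{2.55}{\ln(1/p_0)}\cdot\frac{d\eta}{\log_2d}.
\end{equation*}
By Theorem \ref{thm:example}, no constant below $2$ can replace
$2.55$. Thus the $d$-fold reduction proposed in \cite{TauGra07}
becomes a reduction of order $\log d$, and no bound of the form
$f(d)\eta$ does better. The networks in Theorem \ref{thm:example} have
high rate, and their size is superpolynomial in $d$. The gain in
Theorem \ref{thm:bound} is asymptotic in $d$. It is also a gain over
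(\ref{eq:byz}) when $\eta/V=o(\log d)$, for example in networks of
bounded degree.

The aim of \cite{TauGra07} was a field size that depends on $\eta$
alone. From (\ref{eq:ho}) one obtains order $\eta^2$, while
(\ref{eq:claim}) would give order $\eta$. The true exponent lies
strictly between these.

\begin{theorem}\label{thm:links}
  A fully random code on a feasible network with $\eta$ links
  satisfies
  \begin{equation}\label{eq:links}
    p\geq1-\frac{4\eta^{5/3}}{q},
  \end{equation}
  whatever the rate and the number of sinks. There are a constant
  $c'>0$ and feasible single source networks with arbitrarily large
  $\eta$ on which $p<1/2$ for all $q\leq c'\eta^{8/7}$.
\end{theorem}

To prove Theorem \ref{thm:bound} we reveal the coefficients one node
at a time. The values at a node that are fatal for a sink are
determined by a \emph{critical set} around that node, together with a
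marking of its boundary. There are few small marked sets, so sinks
with small critical sets share their fatal values. A large critical
set matters to first order only if all its other nodes have already
been revealed, and a random order makes this unlikely.

Section \ref{sec:model} gives the model and two algebraic lemmas.
Section \ref{sec:newbound} proves Theorem \ref{thm:bound}, Section
\ref{sec:example} constructs the networks of Theorem
\ref{thm:example}, and Section \ref{sec:links} proves Theorem
\ref{thm:links}.

\section{Network Coding Model}\label{sec:model}
The network is a directed acyclic multigraph with $\eta$ \emph{links}.
Each of $r\geq1$ messages enters on an additional \emph{input edge},
which has a head but no tail. The word \emph{edge} covers both links
and input edges. There are $d\geq1$ sinks, none of which has an
outgoing link or an input edge. The network is \emph{feasible} if for
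each sink $\beta$ there are $r$ edge-disjoint paths from the input
edges to that sink. Fix such paths, and let $T_\beta$ be the set of
their last links.

Let $\In(v)$ and $\Out(v)$ be the sets of edges entering and leaving
$v$, and put $\deg v=|\In(v)|+|\Out(v)|$. For a set $B$ of nodes, put
$\vol B=\sum_{v\in B}\deg v$. Let $\nodes$ be the set of nodes with an
outgoing link. At least $dr$ links end at sinks, so
\begin{equation}\label{eq:counts}
  dr\leq\eta,\qquad|\nodes|\leq\eta,\qquad\vol\nodes\leq2\eta.
\end{equation}

The symbols $y_e\in\FF_q$ on the edges satisfy one equation for each
link $e$,
\begin{equation}\label{eq:code}
  y_e-\sum_{a\in\In(\tail e)}X_{ea}y_a=0.
\end{equation}
The coefficients at $v$ form an $\Out(v)\times\In(v)$ matrix $X_v$.
Setting $y_c=0$ for $c\in T_\beta$ leaves $\eta$ equations in $\eta$
unknowns. Their matrix $Z_\beta$ is a reduced form of the Edmonds
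matrix \cite{HoMed06}. Sink $\beta$ can decode if
$P_\beta=\det Z_\beta$ is non-zero. As a polynomial, $P_\beta$ has
degree at most one in each row of each $X_v$. Routing along the fixed
paths shows that it is not the zero polynomial.

A \emph{state} consists of a set $F\subseteq\nodes$ of \emph{free}
nodes, whose coefficients are indeterminates, and an assignment of
values in $\FF_q$ to all other coefficients. It is \emph{live} if no
$P_\beta$ has become the zero polynomial. Let $p_F$ be the fraction of
states with free set $F$ that are live. Then $p_\nodes=1$ and
$p\geq p_\emptyset$. In a live state, a value $z$ for the matrix of a
free node $u$ is \emph{fatal} for $\beta$ if substituting $X_u=z$
makes $P_\beta$ zero. Let $\delta_u$ be the fraction of values that
are fatal for some sink.

In a live state, let $G=G^\beta$ be the inverse of $Z_\beta$ over the
field of rational functions in the free coefficients, with zero rows
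added for $T_\beta$. Its rows are indexed by edges and its columns by
links. We also put $G_{ac}=0$ when $c$ is an input edge. For links
$e,f$ and edges $a,c\notin T_\beta$,
\begin{align}
  G_{fe}-\sum_{b\in\In(\tail f)}X_{fb}G_{be}&=\mathbf 1[f=e],
  \label{eq:column}\\
  G_{ac}-\sum_{b\in\Out(\head c)}G_{ab}X_{bc}&=\mathbf 1[a=c].
  \label{eq:row}
\end{align}
For nodes $u,v$, let $G_{uv}$ be the block with rows $\In(u)$ and
columns $\Out(v)$. An empty block counts as zero. By the matrix
determinant lemma,
\begin{equation}\label{eq:update}
  P_\beta\big|_{X_u=z}=P_\beta\det\left(I-(z-X_u)G_{uu}\right).
\end{equation}
For a free coefficient $X_{ea}$, formal differentiation gives
\begin{equation}\label{eq:derivative}
  \frac{\partial P_\beta}{\partial X_{ea}}=-P_\beta G_{ae},\qquad
  \frac{\partial G_{bf}}{\partial X_{ea}}=G_{be}G_{af}.
\end{equation}

The first lemma extends the estimate behind (\ref{eq:byz}) to
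arbitrary minors and to any order of the nodes.

\begin{lemma}\label{lem:node}
  In any state, let $M$ be a non-zero minor of $Z_\beta$ and let $v$
  be free. A uniformly random value for $X_v$ makes $M$ zero with
  probability at most $1/(q-1)$.
\end{lemma}
\begin{IEEEproof}
  Let $X$ be the part of $X_v$ that appears in the minor, and $z$ its
  random value. As in (\ref{eq:update}), $M$ is multiplied by
  $\det(I-(z-X)H)$ for some matrix $H$ of rational functions. We may
  assume that $H$ has rank $\rho\geq1$. Take a rank factorization
  $H=H_1H_2$. The multiplier equals $\det(I_\rho-H_2(z-X)H_1)$.

  Choose $\rho$ independent columns of $H_2$ and $\rho$ independent
  rows of $H_1$. They select a $\rho\times\rho$ sub-matrix $z'$ of
  $z$. Given the other entries of $z$, the multiplier is a fixed
  non-zero multiple of $\det(z'+C)$ for a fixed matrix $C$. On the
  span of $j-1$ vectors, some $j-1$ coordinates determine the rest.
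  Hence row $j$ of $z'+C$ lies in the span of the earlier rows with
  probability at most $q^{j-1-\rho}$. The sum over $1\leq j\leq\rho$
  is less than $1/(q-1)$.
\end{IEEEproof}

Put $\kappa=1-d/(q-1)$. For $u\in F$, Lemma \ref{lem:node} gives
\begin{equation}\label{eq:kappa}
  \delta_u\leq1-\kappa,\qquad p_{F\setminus\{u\}}\geq\kappa\,p_F.
\end{equation}
We also use the following consequence of the B\'ezout inequality
\cite[Lemma 2.2]{CafMat06}.

\begin{lemma}\label{lem:bezout}
  Two or more non-zero polynomials in $n$ variables over $\FF_q$, of
  degree at most $D$ and with no common factor, have at most
  $D^2q^{n-2}$ common zeros in $\FF_q^n$.
\end{lemma}

\section{The New Bound}\label{sec:newbound}
In this section $q>d+1$, so that $\kappa>0$. The following definitions
refer to a given live state and a given sink $\beta$.

\begin{definition}
  Distinct nodes $u,v$ are \emph{coupled} if $G_{uv}\neq0$ and
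  $G_{vu}\neq0$. A free node $u$ is \emph{isolated} if $P_\beta$ is
  the product of a polynomial in $X_u$ and a polynomial in the other
  free coefficients.
\end{definition}

\begin{lemma}\label{lem:isolated}
  Let $u$ be free. If $u$ is isolated, then no free node is coupled to
  $u$. If $u$ is not isolated, then at most a fraction $(\deg u)^2/q^2$
  of its values are fatal for $\beta$.
\end{lemma}
\begin{IEEEproof}
  Suppose that $u$ is isolated and that $v\neq u$ is free. By the
  first identity in (\ref{eq:derivative}), each entry $G_{ae}$ of
  $G_{uu}$ depends only on $X_u$. By the second, $G_{af}G_{be}=0$ for
  all $b\in\In(v)$ and $f\in\Out(v)$. Hence $G_{uv}=0$ or $G_{vu}=0$.

  For the second statement, note that $P_\beta$ is multilinear, so its
  irreducible factors have disjoint sets of variables. Suppose that
  two coefficients $X_{ea}$ and $X_{fb}$ of $u$ occur in $P_\beta$.
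  Then $G_{ae}G_{bf}\neq0$. This product equals both
  $\partial G_{af}/\partial X_{eb}$ and
  $\partial G_{be}/\partial X_{fa}$, so $G_{af}$ and $G_{be}$ are
  non-zero. It follows that $\partial G_{ae}/\partial X_{fb}\neq0$.
  But $G_{ae}$ depends only on the variables of the factor containing
  $X_{ea}$. Thus all coefficients of $u$ that occur lie in a single
  irreducible factor.

  If $u$ is not isolated, this factor also contains a variable of
  another node. No non-constant polynomial in $X_u$ then divides
  $P_\beta$. Expand $P_\beta$ in the variables of the other nodes. The
  coefficients of the expansion are polynomials in $X_u$ of degree at
  most $\deg u$, with no common factor. Their common zeros are the
  fatal values, and Lemma \ref{lem:bezout} applies.
\end{IEEEproof}

In what follows, connectivity ignores the directions of links. A
\emph{boundary edge} of a set of nodes is an edge with exactly one end
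in the set. This includes input edges that enter the set.

\begin{definition}
  Let $u\in\nodes$. The \emph{critical set} $B$ of sink $\beta$ at $u$
  is the component containing $u$ of the subgraph induced by $u$ and
  the nodes coupled to $u$. Let $J$ be the set of boundary edges $c$
  of $B$ with $G_{ce}=0$ for all $e\in\Out(u)$. The pair $(B,J)$ is
  the \emph{type} of $\beta$ at $u$.
\end{definition}

A node without outgoing links is never coupled to $u$, so
$B\subseteq\nodes$. Put $\lambda=1+\sqrt2$.

\begin{lemma}[Sharing of fatal values]\label{lem:type}
  Sinks of the same type at a free node $u$ have the same fatal values
  at $u$. There are at most $\lambda^m$ pairs $(B,J)$ in which $B$ is
  connected, $u\in B$, $\vol B\leq m$, and $J$ is a set of boundary
  edges of $B$.
\end{lemma}
\begin{IEEEproof}
  Let $\beta$ have type $(B,J)$, and fix $a\in\In(u)$ and
  $e\in\Out(u)$. We first show that $G_{ac}=0$ for every boundary edge
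  $c\notin J$. This holds by convention for input edges. Otherwise,
  let $v$ be the end of $c$ outside $B$. Row $c$ of $G$, restricted to
  $\Out(u)$, is non-zero. If $v=\head c$, it is a row of $G_{vu}$. If
  $v=\tail c$, it is a combination of rows of $G_{vu}$ by
  (\ref{eq:column}). In both cases $G_{vu}\neq0$. As $v$ is not
  coupled to $u$, we have $G_{uv}=0$. If $v=\tail c$, this already
  gives $G_{ac}=0$. If $v=\head c$, then $c\neq a$, and
  $c\notin T_\beta$ because row $c$ is non-zero. So (\ref{eq:row})
  gives $G_{ac}=0$.

  The next step is a reciprocity argument, as in Tellegen's theorem
  for circuits. Let $\gamma$ have the same type, and put
  $\phi_c=G^\beta_{ac}$ and $\psi_c=G^\gamma_{ce}$. Multiply
  (\ref{eq:column}) for $\gamma$ by $\phi_f$ and sum over the links
  $f$ with tail in $B$. Multiply (\ref{eq:row}) for $\beta$ by
  $\psi_c$ and sum over the edges $c$ with head in $B$, none of which
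  is in $T_\beta$. The terms containing $X$ agree, so subtraction
  gives
  \begin{equation*}
    \phi_e-\psi_a=\sum_{\tail f\in B}\phi_f\psi_f
    -\sum_{\head c\in B}\phi_c\psi_c.
  \end{equation*}
  Links inside $B$ cancel. On the boundary, $\psi_c=0$ for $c\in J$
  and $\phi_c=0$ for $c\notin J$. Hence $G^\beta_{uu}=G^\gamma_{uu}$,
  and the fatal values agree by (\ref{eq:update}).

  To count the pairs, label the edges independently with $0$, $1$ or
  $2$, with probabilities $\lambda^{-2}$, $\lambda^{-1}$ and
  $\lambda^{-1}$. These sum to one. Associate with $(B,J)$ the event
  that the links inside $B$ have label $0$, the edges of $J$ have
  label $1$, and the other boundary edges have label $2$. Its
  probability is $\lambda^{-\vol B}\geq\lambda^{-m}$. On this event,
  $B$ is the component of $u$ formed by the links labeled $0$. The
  events are therefore disjoint.
\end{IEEEproof}

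It remains to deal with large critical sets. For $s>0$, let $F_s$
contain each $v\in\nodes$ independently with probability
$1-e^{-s\deg v}$. Given $u\in\nodes$, a \emph{random state} is obtained
by drawing $F_s$ conditioned on $u\in F_s$, and then drawing uniformly
a live state with this free set. The critical set depends on the
state, so it is not independent of $F_s$. The next lemma shows that
this dependence costs little.

\begin{lemma}\label{lem:large}
  Fix $u$, $\beta$ and $m\geq1$. Let $\event$ be the event that, in a
  random state, $u$ is isolated for $\beta$ and the critical set of
  $\beta$ at $u$ has volume greater than $m$. Then
  \begin{equation*}
    \Pr(\event)\leq(1+\epsilon)\,e^{-\kappa s(m-\deg u)},\qquad
    \epsilon=\frac{2m^2\lambda^m}{q-1}.
  \end{equation*}
\end{lemma}
\begin{IEEEproof}
  We may assume $\deg u\leq m$. On $\event$, grow a connected subset
  of the critical set from $u$, one node at a time by a fixed rule,
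  until its volume first exceeds $m$. Let $W$ be the set of nodes
  added, and let $\event_W$ be the part of $\event$ on which the
  outcome is $W$. Then $|W|\leq m$ and $\vol W>m-\deg u$. By Lemma
  \ref{lem:type}, there are at most $\lambda^m$ choices for the set
  before the last step, and then at most $m$ for the last node. Thus
  at most $m\lambda^m$ sets $W$ occur. By Lemma \ref{lem:isolated}, no
  node of $W$ is free on $\event_W$.

  Take $\omega\in\event_W$ and $K\subseteq W$. Freeing the nodes of
  $K$ gives a live state $\omega^K$. Let $n_K$ be the number of
  assignments to the coefficients of $K$. If $\omega$ has free set
  $F$, then $p_F\geq\kappa^{|K|}p_{F\cup K}$ by (\ref{eq:kappa}).
  Comparing the probabilities of the two free sets and the numbers of
  live states on them, we obtain
  \begin{equation}\label{eq:switch}
    \Pr(\omega)\prod_{v\in K}\kappa\left(e^{s\deg v}-1\right)
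    \leq\frac{\Pr(\omega^K)}{n_K}.
  \end{equation}
  For a live state $\omega'$ in which $u$ is free, let
  $\pi_W(\omega')$ be the probability that uniformly random values for
  the free nodes in $W$ turn $\omega'$ into a state of $\event_W$. The
  sum of the right side of (\ref{eq:switch}) over $\omega\in\event_W$
  and $K\subseteq W$ is $\EE\,\pi_W$. The sum of the left side is
  \begin{equation*}
    \Pr(\event_W)\prod_{v\in W}
    \left(1-\kappa+\kappa e^{s\deg v}\right).
  \end{equation*}
  By convexity, $1-\kappa+\kappa e^t\geq e^{\kappa t}$. Summing over
  $W$ gives
  \begin{equation}\label{eq:sumW}
    \Pr(\event)\,e^{\kappa s(m-\deg u)}\leq\EE\sum_W\pi_W.
  \end{equation}

  Now fix $\omega'$. Let $\Lambda$ be the set of free nodes coupled to
  $u$, and let $K_W$ be the set of free nodes in $W$. Each entry of
  $G_{uv}$ or $G_{vu}$, for $v\in\nodes$, is a cofactor of $Z_\beta$
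  divided by $P_\beta$. There are three cases.

  If $K_W\not\subseteq\Lambda$, then $\pi_W(\omega')=0$. Indeed, a
  zero cofactor stays zero under substitution, whereas on $\event_W$
  every node of $W$ is coupled to $u$.

  The sets $W$ with $K_W=\Lambda$ all refer to the same random
  experiment, and the events $\event_W$ are disjoint. Together they
  contribute at most $1$.

  In the remaining case, take $v\in\Lambda\setminus K_W$, and choose a
  non-zero cofactor from each of $G_{uv}$ and $G_{vu}$. The node $v$
  stays free. By Lemma \ref{lem:isolated}, one of the two cofactors
  must become zero for $u$ to be isolated. Applying Lemma
  \ref{lem:node} to the nodes of $K_W$ in turn gives
  $\pi_W(\omega')\leq2m/(q-1)$.

  Hence $\sum_W\pi_W(\omega')\leq1+\epsilon$, and (\ref{eq:sumW})
  completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:bound}]
  Let $\Phi(s)=\EE\ln p_{F_s}$. It tends to $\ln p_\emptyset$ as
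  $s\to0$ and to $0$ as $s\to\infty$. It is multilinear in the
  inclusion probabilities of the nodes, so, as in the Margulis--Russo
  formula,
  \begin{equation*}
    \Phi'(s)=\sum_{u\in\nodes}\frac{\deg u}{e^{s\deg u}}\,
    \EE\left[\ln\frac{p_{F_s}}{p_{F_s\setminus\{u\}}}
      \,\Big|\,u\in F_s\right].
  \end{equation*}
  We have $p_{F\setminus\{u\}}=(1-\bar\delta)p_F$, where $\bar\delta$
  is the mean of $\delta_u$ over the live states with free set $F$.
  Since $\bar\delta\leq1-\kappa$, we have
  $-\ln(1-\bar\delta)\leq\bar\delta/\kappa$. Therefore
  \begin{equation}\label{eq:integral}
    -\ln p\leq\frac1\kappa\sum_{u\in\nodes}\int_0^\infty
    \frac{\deg u}{e^{s\deg u}}\,\EE\,\delta_u\,ds,
  \end{equation}
  where the expectation is over a random state.

  Divide the sinks into three classes. First take those for which $u$
  is isolated and the critical set has volume at most $m$. By Lemmas
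  \ref{lem:node} and \ref{lem:type}, they together contribute at most
  $\lambda^m/(q-1)$ to $\delta_u$. Second, a sink for which $u$ is not
  isolated contributes at most
  \begin{equation*}
    \min\left\{\frac1{q-1},\frac{(\deg u)^2}{q^2}\right\}
    \leq\frac{\deg u}{(q-1)^{3/2}}\leq\frac{\deg u}{(q-1)\sqrt d}.
  \end{equation*}
  Each remaining sink contributes at most $1/(q-1)$, and Lemma
  \ref{lem:large} bounds the expected number of such sinks. Thus
  \begin{align*}
    (q-1)\,\EE\,\delta_u\leq{}&\lambda^m+\sqrt d\,\deg u\\
    &+d(1+\epsilon)e^{-\kappa s(m-\deg u)}.
  \end{align*}
  The integral arising from the last term is
  \begin{equation*}
    \int_0^\infty\frac{\deg u}{e^{s\deg u}}\,
    e^{-\kappa s(m-\deg u)}ds
    =\frac{\deg u}{\kappa m+(1-\kappa)\deg u},
  \end{equation*}
  which is at most $(\deg u)/(\kappa m)$. Substituting into
  (\ref{eq:integral}) and using (\ref{eq:counts}), we find for every
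  $m\geq1$ that
  \begin{equation}\label{eq:explicit}
    -\ln p\leq\frac{\eta}{\kappa(q-1)}
    \left(\lambda^m+2\sqrt d+\frac{2d(1+\epsilon)}{\kappa m}\right).
  \end{equation}

  Take $m=\max\{1,\log_\lambda(d/\ln^3d)\}$. Then $\epsilon=o(1)$ and
  $2/m=(c+o(1))/\log_2d$, while $\lambda^m+2\sqrt d=o(d/\log d)$. For
  $q\geq2d$ we also have $\kappa\geq(1-o(1))(1-d/q)$. Hence
  $-\ln p\leq A\,d\eta/(q\log_2d)$. Since $e^{-1/q}\geq1-1/q$, this
  gives (\ref{eq:newbound}).
\end{IEEEproof}

\section{Example: Lattice Networks}\label{sec:example}
A node with about $\frac12\log_2d$ inputs and as many outputs has $d$
different minors. We construct networks in which, at almost every
node, each sink needs a different minor to be non-zero. The use of
lattice graphs in which a linear function forces the routes is
familiar from lower bounds for distance preservers \cite{CopElk06}.

A \emph{core} is an acyclic graph with $N$ nodes, each having $k$
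incoming and $k$ outgoing edges. Some edges are \emph{entries}, with
no tail, and some are \emph{exits}, with no head. There are equally
many of each, say $r$.

\begin{definition}
  A \emph{pattern} is a set $U$ of edges of the core with the
  following properties. At each node, $U$ contains the same positive
  number of incoming and outgoing edges. There is also a real function
  $\ell$ on the nodes that strictly increases along each edge in $U$,
  and strictly decreases along each edge not in $U$, entries and exits
  excepted.
\end{definition}

At each core node $v$, a pattern selects the minor of $X_v$ whose rows
and columns are in $U$.

Given a core and $d$ patterns, form a network as follows. Give each
entry $e$ a new tail $a_e$, and each exit $e$ a new head $b_e$. A
source with $r$ messages has one link to each $a_e$. The sink for the
pattern $U$ has a link from $a_e$ for each entry $e\notin U$, and a
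link from $b_e$ for each exit $e\in U$. The set $U$ splits into
edge-disjoint paths from entries to exits. Each sink therefore has $r$
incoming links, the network is feasible, and
\begin{equation}\label{eq:size}
  \eta=kN+(d+2)r.
\end{equation}

\begin{lemma}\label{lem:core}
  Suppose that the $d$ patterns select distinct minors at every core
  node. Then for every $q$, with $j=\min\{d,\lfloor q/2\rfloor\}$,
  \begin{equation*}
    p\leq\exp\left(-N\,\frac jq\left(1-\frac jq\right)\right).
  \end{equation*}
\end{lemma}
\begin{IEEEproof}
  We first show that the sink for $U$ fails if a minor selected by $U$
  is zero. Consider the equations (\ref{eq:code}) at the core nodes,
  with the entries outside $U$ and the exits in $U$ set to zero.
  Assign each remaining edge to its head if it is in $U$, and to its
  tail otherwise. Each node $v$ receives $k$ unknowns and has $k$
  equations. Any other unknown in these equations is assigned to a
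  node with a larger value of $\ell$. The system is thus block
  triangular. Up to sign, the determinant of the block at $v$ is the
  selected minor. If one of these is zero, the system has a non-zero
  solution $y$. Since the entries determine all other edges, $y$ is
  non-zero on some entry in $U$.

  Suppose that the sink nevertheless decodes. Then the matrix at the
  source is invertible. The coefficient of each entry $e\in U$ is
  non-zero, since otherwise the symbol sent to $a_e$ has no effect on
  this sink. Hence some non-zero message vector produces $y$ while
  sending zero to every $a_e$ with $e\notin U$. The sink then receives
  only zeros, a contradiction.

  Each selected minor vanishes with probability between $1/q$ and
  $1/(q-1)$. Given two distinct minors at a node, we may assume, after
  exchanging them or transposing, that the first has a row that the
  second lacks. The other rows of the first are dependent with
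  probability at most $\sum_{i\geq2}q^{-i}=1/(q(q-1))$. If they are
  independent, the first minor vanishes with probability $1/q$, given
  everything outside that row. Both minors therefore vanish with
  probability at most $2/(q(q-1))$. By the Bonferroni inequality, at
  least one of $j$ minors vanishes with probability at least
  \begin{equation*}
    \frac jq-\frac{j(j-1)}{q(q-1)}\geq\frac jq\left(1-\frac jq\right).
  \end{equation*}
  The lemma follows because the $N$ matrices are independent.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:example}]
  Let $k$ be the least integer with $\binom{2k}{k}>d$, so that
  $k=(\frac12+o(1))\log_2d$. Join $w\in\mathbb{Z}^{2k}$ to
  $w+\mathbf e_i$ for $1\leq i\leq k$ if the coordinate sum of $w$ is
  even, and for $k<i\leq2k$ if it is odd. Every point has $k$ outgoing
  edges in one half of the directions and $k$ incoming edges in the
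  other half. The core consists of the $N=n^{2k}$ points of
  $\{1,\dots,n\}^{2k}$ and their edges. Edges that cross the boundary
  of this box are the entries and exits, so $r\leq2kN/n$.

  Let $I\subseteq\{1,\dots,2k\}$ be non-empty, with equally many
  elements in each half. The edges with directions in $I$ form a
  pattern, with
  \begin{equation*}
    \ell(w)=\sum_{i\in I}w_i-\sum_{i\notin I}w_i.
  \end{equation*}
  There are $\binom{2k}{k}-1\geq d$ such sets, and they select
  distinct minors at every node. Choose $d$ of them, and take any
  $n\geq d^2$. By (\ref{eq:size}), $\eta\leq(1+o(1))kN$, so
  $N\geq(2-o(1))\eta/\log_2d$. For $q\geq2d$, Lemma \ref{lem:core}
  applies with $j=d$. The theorem follows from
  $e^{-1/q}\leq(1-1/q)^{1-1/q}$.
\end{IEEEproof}

\section{Arbitrarily Many Sinks}\label{sec:links}
To prove (\ref{eq:links}) we may assume $q>4\eta^{5/3}$, and hence
$q>d+1$. We now reveal the nodes in a fixed ancestral order $<$.

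Fix a live state $x$ with no free nodes, and let $\Gamma^\beta$ be the
matrix $G^\beta$ in this state. The \emph{state at $u$} is obtained
from $x$ by freeing $u$ and all later nodes. Suppose that $u$ is
isolated for $\beta$ in that state. Then substituting the later values
of $x$ does not change the fatal values at $u$. By (\ref{eq:update}),
these values are determined by $\Gamma^\beta_{uu}$, and there are none
if this block is zero. Let $S_\beta$ be the set of nodes $u$ that are
isolated for $\beta$ in the state at $u$ and have
$\Gamma^\beta_{uu}\neq0$.

The next lemma is an algebraic counterpart of the cubic bound of
Langberg, Sprintson and Bruck on the number of encoding nodes needed
for two sinks \cite{LanSpr06}.

\begin{lemma}\label{lem:pair}
  For any two sinks $\beta,\gamma$, at most $r^3$ nodes
  $u\in S_\beta\cap S_\gamma$ have
  $\Gamma^\beta_{uu}\neq\Gamma^\gamma_{uu}$.
\end{lemma}
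\begin{IEEEproof}
  Draw an arc $v\to w$ between distinct nodes of $S_\beta$ if
  $\Gamma^\beta_{vw}\neq0$. Suppose that there is a cycle
  $u\to v_1\to\dots\to v_j\to u$, with $u$ its earliest node. In the
  state at $u$, all the $v_i$ are free and the corresponding blocks of
  $G$ are non-zero. By (\ref{eq:derivative}), if $G_{vw}\neq0$ and
  $G_{wv'}\neq0$ with $w$ free, then $G_{vv'}\neq0$. Thus $v_1$ is
  coupled to $u$, contrary to Lemma \ref{lem:isolated}. There is
  therefore a linear order $\prec_\beta$ on $S_\beta$ with
  $\Gamma^\beta_{vw}=0$ whenever $v\prec_\beta w$.

  Let $\Gamma^0$ be the solution of (\ref{eq:column}) in the state $x$
  whose rows at the input edges are zero. Signals travel forward, so
  $\Gamma^0_{vw}=0$ whenever $v\leq w$. The columns of
  $\Gamma^\beta-\Gamma^0$ and of $\Gamma^\beta-\Gamma^\gamma$ solve
  (\ref{eq:code}), whose solution space has dimension $r$. Both
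  matrices have rank at most $r$. A block triangular sub-matrix of
  either thus has at most $r$ non-zero diagonal blocks.

  On a sequence in $S_\beta$ that increases under both $<$ and
  $\prec_\beta$, the matrix $\Gamma^\beta-\Gamma^0$ is block
  triangular with every diagonal block non-zero. Such a sequence has
  length at most $r$. As in the Erd\H{o}s--Szekeres argument, classify
  each node by the length of the longest such sequence ending there.
  This divides $S_\beta$ into at most $r$ classes, on each of which
  $\prec_\beta$ is the reverse of $<$. Do the same for $\gamma$. On
  each of the at most $r^2$ intersections of two classes,
  $\prec_\beta$ and $\prec_\gamma$ agree, so
  $\Gamma^\beta-\Gamma^\gamma$ is block triangular. Each intersection
  contributes at most $r$ nodes.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:links}]
  The probability $1-p_\emptyset$ is the expected sum of $\delta_u$
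  over the nodes $u$ that are reached in a live state. By
  (\ref{eq:kappa}), every live state extends to one with no free
  nodes. It is therefore enough to bound $\sum_u\delta_u$ for each $x$
  as above, with $\delta_u$ evaluated in the state at $u$.

  Let $h_u$ be the number of distinct blocks $\Gamma^\beta_{uu}$ among
  the sinks with $u\in S_\beta$. By Lemmas \ref{lem:node} and
  \ref{lem:isolated},
  \begin{equation*}
    \delta_u\leq\frac{h_u}{q-1}+\frac{d(\deg u)^2}{q^2}.
  \end{equation*}
  Lemma \ref{lem:pair} gives $\sum_uh_u(h_u-1)\leq d^2r^3$. Apply the
  Cauchy--Schwarz inequality to the positive values of $h_u-1$. With
  (\ref{eq:counts}), this gives
  \begin{equation*}
    \sum_uh_u\leq\eta+d\sqrt{r^3\eta}\leq\eta+\eta^{3/2}r^{1/2}.
  \end{equation*}
  We also have $\sum_uh_u\leq d\eta\leq\eta^2/r$. Using the first
  bound for $r\leq\eta^{1/3}$ and the second otherwise, we obtain
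  $\sum_uh_u\leq2\eta^{5/3}$. Since $q>4\eta^{5/3}$,
  \begin{equation*}
    1-p\leq\frac{2\eta^{5/3}}{q-1}+\frac{4\eta^3}{q^2}
    \leq\frac{4\eta^{5/3}}{q}.
  \end{equation*}

  For the second statement we use a core of fixed dimension. Let $R$
  be a large integer, and let $\mathcal D$ be the set of
  lexicographically positive vectors in $\mathbb{Z}^4$ of length at
  most $R$. Then $k=|\mathcal D|=\Theta(R^4)$. The core has nodes
  $\{1,\dots,n\}^4$, with $n=R^{13}$, and edges from $w$ to $w+a$ for
  $a\in\mathcal D$. Edges that cross the boundary are again the
  entries and exits. The core is acyclic, $N=R^{52}$, and
  $r\leq4RkN/n$.

  A linear function $\ell$ with no zero on $\mathcal D$ defines a
  pattern, consisting of the edges with $\ell(a)>0$, provided that
  there are any. Different regions of the arrangement of hyperplanes
  $\{\ell:\ell(a)=0\}$, $a\in\mathcal D$, select different minors. At
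  most one region gives the empty set.

  By \cite[Theorem 3]{BarHar01}, the integer points in the ball of
  radius $R$ about the origin of $\mathbb{R}^4$ span $\Theta(R^{12})$
  distinct three-dimensional subspaces. Each corresponds to a
  different line in which three independent hyperplanes of the
  arrangement meet. There are at least as many regions as such lines.
  To see this, cut the arrangement with a generic affine hyperplane
  and choose a generic height function on it. Each line becomes a
  vertex, and each vertex is the unique lowest point of the closure of
  some region.

  We may thus choose $d=\Theta(R^{12})$ patterns. Then $(d+2)r=O(kN)$,
  so (\ref{eq:size}) gives $\eta=\Theta(R^{56})$, while
  \begin{equation*}
    dN=\Theta(R^{64})=\Theta(\eta^{8/7}).
  \end{equation*}
  Lemma \ref{lem:core} gives $p\leq e^{-dN/(2q)}$ for $q\geq2d$. For
  $q<2d$ we have $1/3\leq j/q\leq1/2$, and the lemma gives
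  $p\leq e^{-2N/9}$. Hence $p<1/2$ for all $q\leq dN/2$.
\end{IEEEproof}

\section{Concluding remarks}
The dependence between sinks noted in \cite{TauGra07} does reduce the
field size needed by a fully random code on an acyclic network whose
sinks do not relay. Among bounds linear in the number of links, the
best possible reduction is of order $\log d$. Two gaps remain. The
leading constant is located only between $2$ and $2.55$, and the
exponent of the field size in terms of $\eta$ alone only between $8/7$
and $5/3$. We have not determined the worst-case success probability
for $q<2d$.

\end{document}
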